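# A Universal Accelerated Projection Method and the Quadratic Price of Universality in Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many binary classification models can be trained by one first-order method in which only the projection onto the feasible region changes. We ask how much such a universal method must lose against a first-order method designed for the region. We consider convex objectives with Lipschitz continuous gradient in the Euclidean norm over compact convex regions, and we count evaluations of the objective and its gradient. Up to logarithmic factors, the worst-case loss is exactly quadratic. We give one deterministic method, which sees the region only through projections, that needs $\tilde O(N^2)$ evaluations whenever some randomized method designed for the region needs $N$, even if the latter handles only quadratic objectives. Its number of projections is within a logarithmic factor of the bound for the accelerated proximal gradient method. Conversely, in sufficiently high dimension, every randomized method using polynomially many projections needs $\tilde\Omega(N^2)$ evaluations on some region for which $N$ suffice. For regions invariant under permutations within two classes of coordinates, such as those of $C$-SVM and $\nu$-SVM, our method loses only logarithmic factors, and we determine the optimal complexity up to such factors.

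**Keywords:** accelerated proximal gradient method, oracle complexity, projection oracle, instance optimality, support vector machine

## 1. Introduction

Finding a good classifier usually requires training several models on the same data, so it is convenient to have one solver for all of them. Ito, Takeda, and Toh (2017) obtained such a solver from a unified dual formulation. They apply an accelerated proximal gradient (APG) method to every model and exchange only the projection onto the feasible region. They recall that there is no free lunch in learning, but report that their method competes well with specialized solvers. The goal of this paper is to determine how much a method of this kind must pay for its generality.

We consider the problem

$$f^*:=\min_{\alpha\in S}f(\alpha),\tag{1}$$

where $S\subset\mathbb R^d$ is compact and convex and $f$ is convex with Lipschitz continuous gradient. A *specialized* method is designed for $S$ and knows it completely. A *universal* method learns about $S$ only by computing projections. Both learn about $f$ by evaluating $f$ and $\nabla f$, and we compare their numbers of evaluations. This is the dominant cost in the unified solver: in the $\nu$-SVM experiment of Ito et al. (2017, Table 3), evaluations take about 89% of the time and projections about 7%.

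The usual optimality of APG does not answer this question, because it concerns the worst region of a given diameter. Specialized methods are much faster on low-dimensional regions, and also on thin high-dimensional regions such as the simplex. Nor can a universal method simply compute the shape of $S$ first. Even the diameter cannot be approximated within a constant factor with polynomially many oracle calls (Brieden et al., 2001).

In this paper, we first construct a deterministic universal method that is competitive on every compact convex region. If a randomized specialized method solves all smooth convex quadratic problems over $S$ with $N$ evaluations, then our method solves all smooth convex problems over $S$, with the same smoothness constant and accuracy, using $\tilde O(N^2)$ evaluations (Theorem 7). The bound does not depend on the dimension, and the method does not need to know $N$. It combines accelerated steps with centroid cuts. Whenever it stalls, it finds a point of $S$ in a new direction, and many such points prove that every specialized method is slow as well.

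We then prove that the exponent 2 cannot be improved (Theorem 13). The lower bound holds for randomized methods and quadratic objectives in dimension polynomial in $N$, and it allows a number of projections that is exponential in a power of the dimension. Thus there is no free lunch in general.

There is, however, a nearly free lunch for the regions that arise in classification. If $S$ is invariant under permutations within each of two given classes of coordinates, the same method needs only $\tilde O(N)$ evaluations, where $\tilde O$ now also hides a logarithm of the dimension (Theorem 9). For these regions we obtain an explicit formula for $N$ up to logarithmic factors.

All results concern oracle complexity. Our method uses exact centroids of log-concave measures, and we make no claim about its running time. Solvers that read individual samples, such as SMO, are not first-order methods in the present sense and lie outside the comparison.

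Section 2 collects known tools and discusses earlier work. Section 3 defines the two kinds of methods. Section 4 presents and analyzes the universal method, and Section 5 proves the matching lower bound.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B_p$ is the unit $\ell_p$ ball, and $P_S$ is the Euclidean projection onto $S$. The set $S$ is nonempty, compact, and convex, with diameter at most $R$. The function $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, i.e., $\nabla f$ is $L$-Lipschitz. We write $\alpha^*$ for a solution of (1). An *$\epsilon$-solution* is a point $\alpha\in S$ with $f(\alpha)\le f^*+\epsilon$. We put

$$\kappa=LR^2/\epsilon,\qquad \Lambda=\lceil\ln\kappa\rceil,$$

and assume $\kappa>2$, since otherwise one projected gradient step suffices. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Feasible Regions of Classification Models

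Let $y\in\{+1,-1\}^m$ be the labels and $e$ the all-ones vector. In the unified formulation of Ito et al. (2017), $C$-SVM, logistic regression, and distance weighted discrimination have regions of the form

$$\{\alpha\in\mathbb R^m\mid \alpha^\top y=0,\ le\le\alpha\le ue\},$$

and $\nu$-SVM has the region

$$S_\nu=\Big\{\alpha\in\mathbb R^m\ \Big|\ \alpha^\top y=0,\ \alpha^\top e=1,\ 0\le\alpha\le\tfrac1{m\nu}e\Big\}.$$

The regions of MM-FDA and MM-MPM are a ball and a product of two balls.

Given a partition $(I_+,I_-)$ of the coordinates, we call $S$ *class-symmetric* if it is invariant under all permutations of the coordinates within $I_+$ and within $I_-$. All the regions above are class-symmetric. The region of $\ell_2$-SVM is class-symmetric but unbounded, so our results apply to it only after intersection with a ball centered at the origin.

### 2.2 Accelerated Proximal Gradient Method

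**Proposition 1 (from Beck and Teboulle, 2009)** *Started in $S$, the APG method finds $\alpha\in S$ with $f(\alpha)-f^*\le 2LR^2/j^2$ using $j$ gradients and $j$ projections.*

We also use the accelerated step of Auslender and Teboulle (2006) and Tseng (2008). Given $\alpha\in S$, $z\in\mathbb R^d$, and $B\ge1$, it computes

$$\beta=\Big(1-\frac1B\Big)\alpha+\frac zB,\qquad z^+=P_S\Big(z-\frac BL\nabla f(\beta)\Big),\qquad \alpha^+=\Big(1-\frac1B\Big)\alpha+\frac{z^+}B.\tag{2}$$

The following standard inequality holds for an arbitrary $z$.

**Lemma 2** *The step (2) satisfies*

$$f(\alpha^+)-f^*\le\Big(1-\frac1B\Big)\big(f(\alpha)-f^*\big)+\frac L{B^2}\Big(\langle z^+-z,\alpha^*-z\rangle-\frac12\|z^+-z\|^2\Big).$$

**Proof** Let $\ell\le f$ be the linearization of $f$ at $\beta$. By smoothness,

$$f(\alpha^+)\le\Big(1-\frac1B\Big)\ell(\alpha)+\frac1B\ell(z^+)+\frac L{2B^2}\|z^+-z\|^2.$$

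The optimality condition of the projection gives $\ell(z^+)\le\ell(\alpha^*)+\frac LB\langle z^+-z,\alpha^*-z^+\rangle$. Substituting this and using $\ell\le f$ proves the claim. ■

### 2.3 Centroids and the Wills Functional

Let $\xi$ be a standard Gaussian vector. For a compact convex set $K\subset\mathbb R^d$ and $\sigma>0$, the Gaussian width and the rescaled Wills functional are

$$w(K)=\mathbb E\max_{v\in K}\langle\xi,v\rangle,\qquad W_\sigma(K)=(2\pi\sigma^2)^{-d/2}\int_{\mathbb R^d}e^{-\operatorname{dist}(z,K)^2/(2\sigma^2)}\,dz.$$

**Proposition 3**

1. *(Grünbaum, 1960; Lovász and Vempala, 2007) Under a log-concave probability density, every halfspace whose boundary contains the mean has probability between $1/e$ and $1-1/e$.*
2. *(McMullen, 1991; Vitale, 1996) $W_\sigma(K)\le\exp(w(K)/\sigma)$.*

### 2.4 Methods That Exploit the Feasible Region

Classical complexity theory treats balls and regions of small dimension (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015). Guzmán (2015) asked for the complexity when the region does not match the norm in which smoothness is measured. Bullins et al. (2026) and Loginov et al. (2026) study such mismatched settings for specified regions, in particular $\ell_p$ balls and simplices. We do not claim the rates for those regions as new. To the best of our knowledge, the worst-case loss of a projection-based method over all regions has not been determined.

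Our method borrows several ideas. Acceleration was combined with cutting planes by Lan (2015) and Bubeck and Lee (2016). Bounding the mass of a region from below through a margin is familiar from Bayesian linear classification (see, e.g., Gilad-Bachrach et al., 2004). The density in the Wills functional is the minimax coding density studied by Mourtada (2023). The determinant argument in Theorem 7 resembles the analysis of greedy reduced bases by DeVore et al. (2013).

## 3. Specialized and Universal Methods

### 3.1 Complexity Measures

An *evaluation* returns $(f(\alpha),\nabla f(\alpha))$ at a chosen point $\alpha\in\mathbb R^d$. Every method is given $d$, $L$, $R$, and $\epsilon$. It may be any measurable rule, and computation between oracle calls is not counted. A universal method can in addition compute $P_S$ at chosen points. A specialized method may depend on $S$ arbitrarily.

We use two benchmarks.

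- $N_Q(S,\epsilon)$ is the least $N\ge1$ such that a *randomized* specialized method with $N$ evaluations finds an $\epsilon$-solution with probability at least $2/3$ for every $L$-smooth convex *quadratic* function.
- $N_D(S,\epsilon)$ is the least $N\ge1$ such that a *deterministic* specialized method with $N$ evaluations finds an $\epsilon$-solution for *every* $L$-smooth convex function.

By Proposition 1, $N_Q\le N_D\le\lceil\sqrt{2\kappa}\rceil$. Our upper bounds compete with the smaller number $N_Q$, and our lower bound holds against the larger number $N_D$.

### 3.2 A Lower Bound for Specialized Methods

The next lemma shows that a region containing a thick parallelepiped is hard even for specialized methods. Its proof adapts the Wishart argument of Braverman et al. (2020).

**Lemma 4** *Suppose that $c+Z[-1,1]^h\subset S$, where $c\in\mathbb R^d$ and the $n$-th largest singular value of $Z\in\mathbb R^{d\times h}$ is at least $\gamma>0$. Then*

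$$N_Q(S,\epsilon)=\Omega\Big(\min\Big\{n,\ \frac{L\gamma^2}{\epsilon\ln(2h)}\Big\}\Big).$$

**Proof** See Appendix A. ■

## 4. A Universal Accelerated Projection Method

We first give a procedure that either halves a bound on the optimality gap or discovers new directions in $S$. We then build the universal method from it. Throughout this section, $\alpha^0=P_S(0)$.

### 4.1 Halving the Optimality Gap

The procedure receives a point $\alpha\in S$ and a number $\delta$ with $f(\alpha)-f^*\le\delta$ and $\epsilon<\delta\le LR^2/2$. It also receives positive integers $k$ and $B$ such that

$$k\text{ divides }B,\qquad B\le k^2,\qquad B\le16\sqrt\kappa.\tag{3}$$

We define

$$J=40k\Lambda,\qquad r=\sqrt{\frac{\delta B}{2L}},\qquad\sigma=\frac r{\sqrt{8\ln(4J)}}.$$

By (3), $\ln(4J)\le\ln2560+\Lambda/2+\ln\Lambda\le8.5\Lambda$. Hence

$$\sigma^2\ge\frac{\delta B}{136L\Lambda}.\tag{4}$$

The last input is a guess at the shape of $S$. It consists of a subspace $V_0$ and a compact convex set $K$ with

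$$\dim V_0\le2k,\qquad 0\in K,\qquad w(K)\le\sigma k.\tag{5}$$

The guess affects the speed of the procedure but not its correctness.

The idea is as follows. If the step (2) does not decrease $f$ enough, then Lemma 2 separates $z$ from $\alpha^*$ with margin $r$. We therefore choose $z$ as a centroid and treat each such step as a cut. After $J$ cuts, with centroids $z_t$ and unit normals $g_t$, we look for a point of $S$ that satisfies all of them. For this purpose we minimize the smoothed maximum (Nesterov, 2005)

$$\varphi(u)=\lambda\ln\sum_{t=1}^J\exp\Big(\frac{r-\langle g_t,u-z_t\rangle}\lambda\Big),\qquad\lambda=\frac r{4\ln J}.$$

This search uses projections but no evaluation of $f$.

---

**Algorithm 1** Gap Halving

**Input:** $\alpha,\delta,k,B,V_0,K$. Set $V\leftarrow V_0$. Perform Steps 1–4 up to $B/k$ times, and return $(\alpha,\text{failure})$ if none of these phases returns.

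**Step 1.** Let $C=\alpha^0+(V\cap R\mathbb B_2)+P_{V^\perp}K$. Let $\mu$ be the probability measure with density proportional to $e^{-\operatorname{dist}(z,C)^2/(2\sigma^2)}$. Set $H\leftarrow\mathbb R^d$.

**Step 2.** For $t=1,\dots,J$:

- (a) Let $z_t$ be the mean of $\mu$ conditioned on $H$.
- (b) Compute (2) with $z=z_t$. If $f(\alpha^+)\le f(\alpha)-\delta/(4B)$, set $\alpha\leftarrow\alpha^+$ and repeat (b).
- (c) If $z^+=z_t$, return $(\alpha,\text{success})$. Otherwise set $g_t=(z^+-z_t)/\|z^+-z_t\|$ and $H\leftarrow H\cap\{z\mid\langle g_t,z-z_t\rangle\ge0\}$.

**Step 3.** Let $u\in S$ be the result of $\lceil6R\sqrt{\ln J}/r\rceil$ APG iterations for $\min_S\varphi$, started at $\alpha^0$. If $\langle g_t,u-z_t\rangle<r/2$ for some $t$, return $(\alpha,\text{success})$.

**Step 4.** Set $V\leftarrow V+\operatorname{span}\{u-\alpha^0\}$.

---

**Lemma 5** *Algorithm 1 never increases $f(\alpha)$. If it returns success, then $f(\alpha)-f^*\le\delta/2$. It uses $O(B\Lambda)$ evaluations and $O\big(B\Lambda+\sqrt{\Lambda LR^2/\delta}\big)$ projections.*

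**Proof** The first claim is clear. Suppose that the returned point has gap greater than $\delta/2$. Then so did all earlier values of $\alpha$. Whenever the test in (b) fails, Lemma 2 gives

$$\langle z^+-z_t,\alpha^*-z_t\rangle>\frac12\|z^+-z_t\|^2+\frac{\delta B}{4L}\ge r\|z^+-z_t\|.$$

Thus $z^+\ne z_t$ and $\langle g_t,\alpha^*-z_t\rangle\ge r$ for every $t$. In Step 3 it follows that $\varphi(\alpha^*)\le\lambda\ln J=r/4$. The function $\varphi$ is convex and $(1/\lambda)$-smooth, so Proposition 1 yields $\varphi(u)\le r/2$. This implies $\langle g_t,u-z_t\rangle\ge r/2$ for every $t$. Hence success is not returned.

The test in (b) is passed at most $4B$ times, because the initial gap is at most $\delta$. It fails at most $(B/k)J=40B\Lambda$ times. Each execution of (b) costs $O(1)$ evaluations and one projection. Step 3 is executed at most $B/k\le\sqrt B$ times, and each execution costs $O\big(1+\sqrt{\Lambda LR^2/(\delta B)}\big)$ projections. ■

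We call a point $u$ that reaches Step 4 a *witness*. The key lemma states that a witness lies far outside the current guess.

**Lemma 6** *Let $u$ be a witness, and let $V$ be the subspace used in its phase. Then*

$$\operatorname{dist}(u-\alpha^0,\,V+K)^2\ge\frac{kB\delta}{10L}.$$

**Proof** Since $\|u-\alpha^0\|\le R$, the distance in the statement equals $D:=\operatorname{dist}(u,C)$. We bound the mass of the final set $H$ from both sides. The measure $\mu$ is log-concave, so Proposition 3 gives

$$\mu(H)\le(1-1/e)^J\le e^{-18k\Lambda}.\tag{6}$$

Let $E$ be the set of $\xi$ with $|\langle g_t,\xi\rangle|\le r/(2\sigma)=\sqrt{2\ln(4J)}$ for all $t$. This set is symmetric, and its Gaussian measure is at least $1/2$ by a union bound. Since $u$ is a witness, $u+\sigma E\subset H$. Let $c=P_C(u)$. Using $\operatorname{dist}(u+\sigma\xi,C)\le\|u-c+\sigma\xi\|$ and then the symmetry of $E$, we obtain

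$$\mu(H)\ge\frac{e^{-D^2/(2\sigma^2)}}{W_\sigma(C)}\,\mathbb E\big[\mathbf 1_E(\xi)\,e^{-\langle u-c,\xi\rangle/\sigma}\big]\ge\frac{e^{-D^2/(2\sigma^2)}}{2W_\sigma(C)}.\tag{7}$$

The integral defining $W_\sigma(C)$ factors over $V$ and $V^\perp$. Enclosing the ball in a cube bounds the first factor by $(1+R/\sigma)^{\dim V}$. By Proposition 3 and $w(P_{V^\perp}K)\le w(K)$, the second factor is at most $e^k$.

We have $\dim V\le3k$. Moreover, (4) gives $(R/\sigma)^2\le136\kappa\Lambda\le136e^{2\Lambda-1}$, and hence $\ln(1+R/\sigma)\le3.1\Lambda$. Therefore $\ln(2W_\sigma(C))\le11k\Lambda$. Now (6) and (7) imply $D^2\ge14k\Lambda\sigma^2$, and (4) completes the proof. ■

### 4.2 Convergence Analysis for Arbitrary Regions

Fix any partition $(I_+,I_-)$ of the coordinates. It plays no role until Section 4.3. Let $V_0(k)$ be spanned by the indicator vectors of the two parts, together with all coordinate vectors of each part that has at most $k$ elements. We use the guess

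$$V_0=V_0(k),\qquad K=\frac{\sigma k}{\sqrt{2\ln(2d)}}\,\mathbb B_1.\tag{8}$$

It does not depend on $S$, and it satisfies (5) because $\mathbb E\|\xi\|_\infty\le\sqrt{2\ln(2d)}$.

---

**Algorithm 2** A Universal Accelerated Projection Method

**Step 1.** Set $\alpha\leftarrow P_S(\alpha^0-\nabla f(\alpha^0)/L)$ and $\delta\leftarrow LR^2/2$.

**Step 2.** If $\delta\le\epsilon$, return $\alpha$.

**Step 3.** For $B=1,4,16,\dots$, run Algorithm 1 with the guess (8), first with $k=B$ and then with $k=\sqrt B$, updating $\alpha$ each time. Stop at the first success.

**Step 4.** Set $\delta\leftarrow\delta/2$ and go to Step 2.

---

We can now prove the first main result.

**Theorem 7** *For every compact convex $S$ of diameter at most $R$ and every $L$-smooth convex $f$, Algorithm 2 returns an $\epsilon$-solution. It uses*

$$O\Big(\min\big\{\Lambda^4N_Q(S,\epsilon)^2,\ \Lambda\sqrt\kappa\big\}\Big)$$

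*evaluations and $O(\Lambda^{3/2}\sqrt\kappa)$ projections.*

**Proof** Lemma 2 with $B=1$ and $z=\alpha^0$ shows that $f(\alpha)-f^*\le LR^2/2$ after Step 1. By Lemma 5, the inequality $f(\alpha)-f^*\le\delta$ is maintained. There are $O(\Lambda)$ values of $\delta$. For each of them, let $B_\delta$ be the last value of $B$ used in Step 3.

Consider the first power of 4 with $B\ge4\sqrt{LR^2/\delta}$. All runs up to this value satisfy (3). For $k=B$, Lemma 6 would place a witness at distance greater than $R$ from $\alpha^0$. This is impossible, so the run succeeds, and

$$B_\delta<16\sqrt{LR^2/\delta}.$$

By Lemma 5, Step 3 uses $O(\Lambda B_\delta)$ evaluations. It consists of $O(\Lambda)$ runs, so it uses $O\big(\Lambda^{3/2}\sqrt{LR^2/\delta}\big)$ projections. Summing the geometric series over $\delta$ gives the two bounds in terms of $\kappa$.

It remains to show that $B_\delta=O(\Lambda^2N_Q^2)$. Suppose that a run with $B=k^2$ fails. It produces witnesses $u_1,\dots,u_k\in S$. Let $U$ be the matrix with columns $u_j-\alpha^0$. By Lemma 6 and $0\in K$, each column has distance at least

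$$\rho=\sqrt{k^3\delta/(10L)}$$

from the span of the preceding columns. Hence the product of the singular values of $U$ is at least $\rho^k$. Each singular value is at most $R\sqrt k$. If exactly $n$ of them are at least $\rho/e$, then

$$\rho^k\le(R\sqrt k)^n(\rho/e)^{k-n}.$$

Since $R\sqrt k/\rho\le\sqrt{10\kappa}$, we obtain $k\le n\big(1+\frac12\ln(10\kappa)\big)\le3\Lambda n$.

By convexity, $S$ contains $\alpha^0+U[0,1/k]^k$. We apply Lemma 4 with $Z=U/(2k)$, $h=k$, and $\gamma=\rho/(2ek)$. Here $L\gamma^2/\epsilon\ge k/300$ and $\ln(2k)=O(\Lambda)$. It follows that $N_Q=\Omega(k/\Lambda)$.

Thus a run with $B=k^2$ can fail only if $B=O(\Lambda^2N_Q^2)$. This bounds $B_\delta$. Summing $O(\Lambda B_\delta)$ over the $O(\Lambda)$ values of $\delta$ completes the proof. ■

### 4.3 Convergence Analysis for Class-Symmetric Regions

Let $S$ be class-symmetric for the partition $(I_+,I_-)$. For $\alpha\in S$ and a part $I$, sort the entries of $\alpha$ in $I$ as $\alpha_{(1)}\ge\dots\ge\alpha_{(|I|)}$. Pair the largest with the smallest, the second largest with the second smallest, and so on, and put

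$$\Delta_i=\tfrac12\big(\alpha_{(i)}-\alpha_{(|I|+1-i)}\big),\qquad1\le i\le|I|/2.$$

These numbers are nonnegative and nonincreasing. Define

$$\omega_n=\max_{\alpha\in S}\ \max_{I:\,|I|\ge2n}\ \max\Big\{\frac1n\sum_{i\le n}\Delta_i,\ \Big(\frac1n\sum_{i>n}\Delta_i^2\Big)^{1/2}\Big\},$$

with $\omega_n=0$ if both parts have fewer than $2n$ elements. Finally, let

$$n(S,\epsilon)=\min\{n\ge1\mid L\omega_n^2\le n\epsilon\}.$$

The number $\omega_n$ controls $S$ from both inside and outside.

**Lemma 8** *Let $S$ be class-symmetric.*

1. *If $\omega_n>0$, then $S$ contains a set $c+Z[-1,1]^n$ in which the columns of $Z$ are orthogonal and have norm at least $\omega_n$.*
2. *If $k\ge2n$, then $S\subset V_0(k)+4n\omega_n\mathbb B_1+\sqrt{8n}\,\omega_n\mathbb B_2$.*

**Proof** For the first statement, take $\alpha$ and $I$ attaining $\omega_n$. Let $b_i$ be the difference of the two coordinate vectors of the $i$-th pair. Swapping entries within pairs and taking convex combinations shows that $S$ contains a translate of the box $\sum_i[-\Delta_i,\Delta_i]b_i$.

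Apply the $n$ cyclic shifts of the first $n$ pairs to this box, and take the Minkowski average of the results. We obtain a box in $S$ in which $\Delta_1,\dots,\Delta_n$ are replaced by their mean $\bar\Delta$. This box contains a parallelepiped with the orthogonal columns

$$Z_l=\bar\Delta b_l+\sum_{j\ge1}\Delta_{l+jn}b_{l+jn},\qquad l=1,\dots,n,$$

where the sum runs over existing indices. Monotonicity gives $\Delta_i\le\bar\Delta$ for $n<i\le2n$, and $\Delta_i\le\Delta_{l+jn}$ for $(j+1)n<i\le(j+2)n$. Hence

$$\frac12\|Z_l\|^2=\bar\Delta^2+\sum_{j\ge1}\Delta_{l+jn}^2\ge\max\Big\{\bar\Delta^2,\ \frac1n\sum_{i>n}\Delta_i^2\Big\}=\omega_n^2.$$

For the second statement, let $\alpha\in S$. Its restriction to a part with at most $k$ elements lies in $V_0(k)$. On a larger part, subtract a median from all entries, which changes $\alpha$ by a vector in $V_0(k)$. The absolute values in the $i$-th pair then sum to $2\Delta_i$. Thus the first $n$ pairs have $\ell_1$ norm at most $2n\omega_n$, and the remaining entries have squared Euclidean norm at most $4n\omega_n^2$. Adding the two parts proves the claim. ■

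**Theorem 9** *Let $S$ be compact, convex, and class-symmetric for the partition used in Algorithm 2. Then $n(S,\epsilon)=O(\Lambda N_Q(S,\epsilon))$, and for every $L$-smooth convex $f$, Algorithm 2 uses*

$$O\big(n(S,\epsilon)\,\Lambda^{7/3}\ln^{1/3}(2d)\big)$$

*evaluations. In particular, it is within a factor $O(\Lambda^{10/3}\ln^{1/3}(2d))$ of the best specialized method, and both $N_Q$ and $N_D$ equal $n(S,\epsilon)$ up to logarithmic factors.*

**Proof** Write $n_*=n(S,\epsilon)$. The first part of Lemma 8 gives $2\sqrt n\,\omega_n\le R$ for every $n$, so $n_*\le\lceil\sqrt\kappa/2\rceil$. If $n_*\ge2$, then $n=n_*-1$ satisfies $L\omega_n^2>n\epsilon$. Lemmas 4 and 8 give $N_Q=\Omega(n/\ln(2n))$. Hence $n_*=O(\Lambda N_Q)$.

Next consider a run of Algorithm 1 with $k=B\ge26n_*(\Lambda\ln(2d))^{1/3}$. Apply the second part of Lemma 8 to both $u\in S$ and $\alpha^0$. Since $\omega_{n_*}^2\le n_*\epsilon/L$,

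$$u-\alpha^0\in V_0(k)+8\sqrt{n_*^3\epsilon/L}\;\mathbb B_1+\sqrt{32n_*^2\epsilon/L}\;\mathbb B_2.$$

By (4) and (8), the $\ell_1$ ball in this expression is contained in $K$. Therefore

$$\operatorname{dist}(u-\alpha^0,V_0+K)^2\le\frac{32n_*^2\epsilon}L<\frac{k^2\delta}{10L}.$$

By Lemma 6, no point of $S$ can be a witness, so the run succeeds. Thus $B_\delta=O\big(n_*(\Lambda\ln(2d))^{1/3}\big)$. Summing $O(\Lambda B_\delta)$ over $\delta$ proves the bound. ■

**Remark 10** *Consider $\nu$-SVM with two classes of size $m/2$, where $\nu\le1/2$ and $h=m\nu/2$ is a positive integer. Every point of $S_\nu$ has $\sum_i\Delta_i\le1/4$ and $\Delta_i\le1/(4h)$. A vertex has $\Delta_1=\dots=\Delta_h=1/(4h)$. Hence $\omega_n^2=\Theta\big(1/(n\max\{n,h\})\big)$ for $n\le m/4$, and*

$$n(S_\nu,\epsilon)=\Theta\Big(1+\min\Big\{\Big(\frac L{m\nu\epsilon}\Big)^{1/2},\ \Big(\frac L\epsilon\Big)^{1/3},\ m\Big\}\Big).$$

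*The first term in the minimum is the APG bound. Algorithm 2 attains all three regimes, up to logarithmic factors.*

## 5. Optimality of the Quadratic Bound

In this section we construct a region whose shape is useful to a specialized method but cannot be discovered through projections. We hide directions by decreasing offsets, as in the parallel lower bound of Nemirovski (1994). Here the offsets are radii of balls inside the feasible region.

### 5.1 Construction

Let $T\ge24$ be an integer, and put

$$L=1,\qquad R=2\sqrt T,\qquad\epsilon=\frac1{4T},\qquad\tau=\frac1{100T}.\tag{9}$$

Let $A$ be a Haar distributed $d\times d$ orthogonal matrix. Fix a unit vector $u_1$, and define $u_t=A^{t-1}u_1$ for $t\ge0$. Let $q_0=0$ and $q_t=u_1+\dots+u_t$. We set

$$S_j=\operatorname{conv}\bigcup_{t=0}^j\big(q_t+(T-t)\tau\mathbb B_2\big),\qquad S=S_T,\qquad f(\alpha)=\frac18\|(I-A)\alpha-u_1\|^2.$$

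The function $f$ is a 1-smooth convex quadratic. We call $A$ *regular* if $|\langle u_s,u_t\rangle|\le\tau$ for all $0\le s<t\le T+1$. In that case, a sum of $j\le T$ of these vectors with distinct indices has squared norm at most $1.01j$. In particular, the diameter of $S$ is at most $R$.

### 5.2 A Fast Specialized Method

**Lemma 11** *If $A$ is regular, then $N_D(S,\epsilon)=O(\sqrt T\ln^3T)$.*

**Proof** Here $\alpha^0=0$, $\kappa=16T^2$, and $\Lambda=O(\ln T)$. Let $h=\lceil\sqrt T\rceil$. A method designed for $S$ can use the guess

$$V_0=\operatorname{span}\{q_{jh}\mid1\le j\le T/h\},\qquad K=\operatorname{conv}\{q_t-q_{h\lfloor t/h\rfloor}\mid0\le t\le T\}.$$

Then $\dim V_0\le\sqrt T$, $0\in K$, and $S\subset V_0+K+0.01\mathbb B_2$. The set $K$ is the convex hull of $T+1$ points of norm $O(T^{1/4})$, so $w(K)=O(T^{1/4}\sqrt{\ln T})$.

Take $k=B=\lceil c_1\sqrt T\ln^{2/3}T\rceil$ with a large constant $c_1$. We may assume (3), since otherwise $T$ is bounded and Proposition 1 suffices. By (4), $\sigma k\ge k^{3/2}/\sqrt{544T\Lambda}$, so (5) holds. By Lemma 6, a witness would have squared distance at least $k^2/(40T)\ge1/40$ from $V_0+K$, which is impossible. Hence Algorithm 1 succeeds for every $\delta$. Using this single run in Step 3 of Algorithm 2 costs $O(k\Lambda^2)$ evaluations in total. ■

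### 5.3 A Lower Bound for Universal Methods

We use a standard consequence of the invariance of Haar measure (see, e.g., Dereziński et al., 2026). Suppose that some adaptively chosen products $Av$ and $A^\top v$ have been revealed. Let $X$ be spanned by the arguments of the products with $A$ and the results of the products with $A^\top$. Then $A$ is known on $X$, and conditionally its restriction to $X^\perp$ is a uniformly random isometry onto $(AX)^\perp$. This has two consequences.

- For a known unit vector $v$, we have $Av=AP_Xv+\zeta$, where $\zeta$ is uniform on a sphere of radius at most 1 in $(AX)^\perp$.
- A product with $A^\top$ adds at most one direction to $X$, and this direction is uniform in $X^\perp$.

Put $\eta=\tau/(2T)$ and $\pi_0=6T\exp(-d\eta^2/(12T))$, and assume $d\ge6T$. Let $\zeta$ be uniform on a sphere of radius at most 1 in a subspace of codimension at most $3T$. For a fixed subspace $E$ of dimension at most $3T$, the spherical cap bound applied to an orthonormal basis of $E$ gives

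$$\Pr\big(\|P_E\zeta\|>\eta\big)\le\pi_0.\tag{10}$$

**Lemma 12** *Suppose that $\dim X\le T$, and let $u$ and $v$ be unit vectors determined by the revealed products. With conditional probability at least $1-(T+1)\pi_0$,*

$$|\langle A^su,v\rangle|\le\|P_Xu\|+s\eta,\qquad s=1,\dots,T+1.$$

**Proof** Reveal the vectors $x_s=A^su$ one at a time, starting from $x_0=u$. Let $X_s=X+\operatorname{span}\{x_0,\dots,x_{s-1}\}$ and $E_s=X_s+\operatorname{span}\{v\}$. Then $x_s=AP_{X_{s-1}}x_{s-1}+\zeta_s$. The subspace $E_s$ has dimension at most $3T$ and is determined before $\zeta_s$ is drawn. By (10), except with probability $\pi_0$,

$$\|P_{E_s}x_s\|\le\|P_{X_{s-1}}x_{s-1}\|+\eta.$$

Since $E_s$ contains both $X_s$ and $v$, the claim follows by induction. ■

**Theorem 13** *There is an absolute constant $c_0$ with the following property. Let $T\ge24$, $Q\ge1$, and $d\ge c_0T^5\ln(TQ)$, and let $L,R,\epsilon$ be as in (9). Consider any randomized universal method that uses at most $T/8$ evaluations and $Q$ projections. Then there are a compact convex set $S\subset\mathbb R^d$ of diameter at most $R$ and an $L$-smooth convex quadratic $f$ such that*

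$$N_D(S,\epsilon)=O(\sqrt T\ln^3T),$$

*but the method fails to return an $\epsilon$-solution with probability at least $9/10$.*

**Proof** Fix the random bits of the method and draw $A$ as in Section 5.1. We first define a simulated run, then show that it agrees with the true run, and finally bound the quality of its output.

*The simulated run.* After $j$ evaluations, the vectors $u_1,\dots,u_{j+1}$ have been revealed, and we answer projection queries using $S_{j+1}$ in place of $S$. To answer the next evaluation, at a point $\alpha$, we reveal in this order

$$u_{j+2}=Au_{j+1},\qquad A\alpha,\qquad A^\top(\alpha-A\alpha-u_1).$$

These products determine the true values of $f(\alpha)$ and $\nabla f(\alpha)$.

Let $X^j$ be the known subspace after $j$ evaluations. Its dimension is at most $3j\le T$. Put $\theta_j=\|P_{X^j}u_{j+1}\|$, so that $\theta_0=0$. The subspace $E=X^j+\operatorname{span}\{u_{j+1},\alpha\}$ is determined before $u_{j+2}$ is revealed. By (10), $\|P_Eu_{j+2}\|\le\theta_j+\eta$ except with probability $\pi_0$. The third product adds at most one uniformly random direction to $E$, and its inner product with $u_{j+2}$ exceeds $\eta$ in absolute value with probability at most $\pi_0$. Thus, except with probability $T\pi_0$, throughout the run

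$$\theta_j\le2j\eta\le T\eta/4.$$

For a projection query $x$ made after $j$ evaluations, let $v=x-P_{S_{j+1}}(x)$. For the output, let $v$ be the output itself. In both cases $v$ is determined by the revealed products. Lemma 12 with $u=u_{j+1}$ gives

$$|\langle u_i,v\rangle|\le\tau\|v\|,\qquad j+2\le i\le T,\tag{11}$$

except with probability $(T+1)\pi_0$. The same lemma with $X=\{0\}$ and $u=v=u_1$ shows that $A$ is regular, because $\langle u_s,u_t\rangle=\langle u_1,A^{t-s}u_1\rangle$. The total probability of all exceptions is at most $(Q+3)(T+1)\pi_0$, which is at most $1/10$ if $c_0$ is large enough. From now on we assume that no exception occurs.

*Agreement with the true run.* Consider a projection query as above. For $t>j+1$, (11) gives

$$\langle v,q_t\rangle+(T-t)\tau\|v\|\le\langle v,q_{j+1}\rangle+(T-j-1)\tau\|v\|.$$

Hence the linear function $\langle v,\cdot\rangle$ has the same maximum over $S$ as over $S_{j+1}$. This maximum is attained at $P_{S_{j+1}}(x)$. By the optimality condition for projections, $P_S(x)=P_{S_{j+1}}(x)$. Thus every simulated answer is the true answer, and the two runs coincide.

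*Quality of the output.* Since $(I-A)q_t-u_1=-u_{t+1}$, the average of $q_1,\dots,q_T$ shows that

$$f^*\le\frac{1.01}{8T}.$$

Suppose that the output $\hat\alpha$ lies in $S$, and let $n=\lfloor T/4\rfloor\ge T/8+2$. By (11), $|\langle u_n,\hat\alpha\rangle|\le\tau R\le0.02$. Regularity and the definition of $S$ give $|\langle u_0,\hat\alpha\rangle|\le2T\tau=0.02$ and $\langle u_1,q_n\rangle\ge0.99$. Therefore

$$\big|\langle(I-A)\hat\alpha-u_1,\ q_n\rangle\big|=\big|\langle\hat\alpha,u_n-u_0\rangle-\langle u_1,q_n\rangle\big|\ge0.95.$$

By the Cauchy–Schwarz inequality,

$$f(\hat\alpha)\ge\frac{0.95^2}{8\cdot1.01n}\ge\frac{3.5}{8T}>f^*+\epsilon.$$

We have shown that, with probability at least $9/10$ over $A$ and the random bits, $A$ is regular and the method fails. Hence some regular $A$ makes the method fail with probability at least $9/10$. Lemma 11 completes the proof. ■

For example, when $d=T^6$ and $T$ is large, the theorem permits $\exp(\Omega(d^{1/6}))$ projections. Since $\sqrt\kappa=4T$, a universal method with this budget cannot improve on APG by more than a constant factor on these regions, although a specialized method needs only $\tilde O(\kappa^{1/4})$ evaluations.

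More generally, given $N$ and $\kappa$, we may take $T$ of order $\min\{N^2/\ln^6N,\sqrt\kappa\}$. This shows that the bound $\tilde O(\min\{N^2,\sqrt\kappa\})$ of Theorem 7 is tight up to logarithmic factors in both parameters, for methods using polynomially many projections in sufficiently high dimension.

## 6. Conclusion

We determined, up to logarithmic factors, the cost of using one projection-based first-order method for all compact convex regions. In smooth convex optimization, the number of evaluations need not exceed the square of the best specialized complexity, and for some regions the square is unavoidable with polynomially many projections. For class-symmetric regions, including the bounded regions of the unified classification formulation, the cost is only logarithmic. This gives a theoretical basis for designing a single solver around a projection routine.

Two questions remain. The first is whether the centroids in Algorithm 1 can be replaced by updates as cheap as those of APG. The second is to find the corresponding price for nonsmooth objectives and for methods that access individual samples.

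## Appendix A. Proof of Lemma 4

Let $n\ge8$, let $G\in\mathbb R^{n\times(n+1)}$ have independent standard Gaussian entries, and put $M=G^\top G$. Let $p$ be the last coordinate vector of $\mathbb R^{n+1}$.

**Lemma 14** *Suppose that $j\le n/4$ vectors $v_1,\dots,v_j$ are chosen adaptively, each after observing the products of $M$ with the preceding ones. With probability at least $0.9$, every $v$ in their span satisfies $v^\top Mv\ge\langle p,v\rangle^2/10$.*

**Proof** We may assume that the $v_t$ are orthonormal. In an orthonormal basis starting with $v_1$, write

$$M=\begin{pmatrix}a&b^\top\\ b&M'+bb^\top/a\end{pmatrix}.$$

Conditioning on the first column of $G$ in this basis shows that $a\sim\chi_n^2$ and $b=\sqrt a\,\xi$ with $\xi$ standard Gaussian in $\mathbb R^n$. The matrix $M'$ has the law of $M$ with $n$ replaced by $n-1$, and $a,\xi,M'$ are independent. The first product reveals exactly $(a,b)$. Later products with $M$ are equivalent to products with $M'$.

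For $v=(s,v')$ and $p=(p_1,\bar p)$, put $\lambda=s+b^\top v'/a$ and $p'=\bar p-p_1b/a$. Then

$$v^\top Mv=a\lambda^2+v'^\top M'v',\qquad\langle p,v\rangle=p_1\lambda+\langle p',v'\rangle.$$

Since $\mathbb E[1/a]=1/(n-2)$, we have $\mathbb E\|p'\|^2\le\frac n{n-2}\|p\|^2$.

Repeating this reduction gives vectors $p^{(t)}$, with $p^{(1)}=p$, and variables $a_t\sim\chi^2_{n-t+1}$, each independent of the past. By the Cauchy–Schwarz inequality, every $v$ in the span satisfies

$$\langle p,v\rangle^2\le(v^\top Mv)\sum_{t=1}^j\frac{\|p^{(t)}\|^2}{a_t}.$$

For $t\le n/4$,

$$\mathbb E\frac{\|p^{(t)}\|^2}{a_t}\le\frac{n(n-1)}{(n-t+1)(n-t)(n-t-1)}\le\frac3n.$$

The sum therefore has expectation at most 1, and Markov's inequality proves the claim. ■

We now prove Lemma 4. Its hypothesis remains true when $n$ is decreased, and $N_Q\ge1$. It therefore suffices to show that $N_Q+1>n/4$ whenever

$$8\le n<\frac{L\gamma^2}{36000\,\epsilon\ln(40h)}.\tag{12}$$

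Let $U$ and $Y$ contain the first $n$ left and right singular vectors of $Z$, and let $\Sigma$ be the diagonal matrix of the corresponding singular values, so that $ZY=U\Sigma$. Define

$$\Phi(\alpha)=\gamma\Sigma^{-1}U^\top(\alpha-c),\qquad s_0=\frac\gamma{10\sqrt{2\ln(40h)}},\qquad f(\alpha)=\frac L{18n}\left\|G\begin{pmatrix}\Phi(\alpha)\\ s_0\end{pmatrix}\right\|^2.$$

The map $\Phi$ is 1-Lipschitz. The bound $\Pr(\|G\|>\sqrt n+\sqrt{n+1}+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001) shows that $\|G\|\le3\sqrt n$ with probability at least $0.95$. In that case $f$ is an $L$-smooth convex quadratic.

The kernel of $G$ is a uniformly random line, so we may represent it as the span of a standard Gaussian vector $(\xi,\xi_0)\in\mathbb R^n\times\mathbb R$. The rows of $Y$ have norm at most 1. Hence, with probability at least $0.87$,

$$|\xi_0|\ge0.1\qquad\text{and}\qquad\|Y\xi\|_\infty\le\sqrt{2\ln(40h)}.$$

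In that case $x=s_0\xi/\xi_0$ satisfies $\|Yx\|_\infty\le\gamma$. The point $c+ZYx/\gamma$ then lies in $S$ and is mapped to $x$ by $\Phi$. Thus $f^*=0$.

Suppose that a specialized method uses $N$ evaluations with $N+1\le n/4$. An evaluation at $\alpha$ is determined by the product of $M$ with $(\Phi(\alpha),s_0)$. Regard the output $\hat\alpha$ as one more query. By Lemma 14 and (12), with probability at least $0.9$,

$$f(\hat\alpha)\ge\frac{Ls_0^2}{180n}>\epsilon.$$

With probability at least $0.72$, the function $f$ is therefore admissible and the method fails on it. This contradicts a success probability of at least $2/3$ on every admissible function. ■
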